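# Composable Fair Selection of Many Cohorts under Polymatroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair selection algorithms usually compute fair probabilities and then round them. Rounding correlates the candidates, so a later decision that depends on who else was selected can treat two identical candidates differently. We show how to round so that this does not happen.

Each of $n$ candidates is assigned to one of $m$ cohorts, and the vector of cohort sizes must lie in an M-convex set (the integer bases of a polymatroid). This covers fixed sizes, nested quotas on sizes, and rankings. Every fractional plan is implemented exactly by a lottery with the following property. Exchanging any two candidates changes the joint distribution, in relative entropy, by no more than it would under independent sampling with no constraints. This bound is optimal. In total variation, the change is at most three times the distance between the two candidates' marginals, and a factor of two is sometimes necessary.

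The same lottery is at least as good as independent sampling for every submodular cohort utility. A version with error $\delta$ can be sampled in time polynomial in the input size and $\log(1/\delta)$. We derive composition bounds for pipelines whose stages are anonymous, round a fixed plan, or select one cohort from the survivors of the previous round.

## 1 Introduction

Individual fairness asks that similar people receive similar distributions over outcomes [DHPRZ12]. Dwork and Ilvento [DI19] showed that systems built from fair parts need not be fair, and proposed cohort selection as a test case. Bairaktari, Langton, Nguyễn, Smedemark-Margulies and Ullman [BLNSU20] found the fairness-preserving selection probabilities of highest utility, and obtained a cohort from them by dependent rounding.

Such a cohort is fair as a final decision. It may be unfair as an input to the next one. Dwork, Ilvento and Jagadeesan [DIJ20] showed that fair hiring followed by fair promotion can be arbitrarily unfair, because similar hires may be given different colleagues. We ask whether selection can be made safe for later use without giving up utility.

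**Swap Fairness.** Let $\mu$ be the distribution of the entire outcome, and let $\tau_{ij}\mu$ be its image when the outcomes of $i$ and $j$ are exchanged. We want these distributions to be close whenever $i$ and $j$ are similar. This is necessary and sufficient for protection under every later rule that treats the pair symmetrically (Lemma 2.1).

**Many Cohorts.** A plan gives each candidate $i$ a distribution $P_i$ over $m$ cohorts. One cohort may stand for rejection, so the problem of [BLNSU20] has $m=2$. Filling several jobs has larger $m$, and ranking has $m=n$.

The natural benchmark draws each candidate's cohort independently and ignores the size constraints. Under this benchmark, an exchange has relative entropy

$$J(P_i,P_j)=\mathrm{KL}(P_i\|P_j)+\mathrm{KL}(P_j\|P_i).$$

Our contributions are as follows.

**Optimal Rounding.** Under any M-convex size constraint, every plan has a feasible lottery $\mu$ with exactly the planned marginals such that, for all pairs at once,

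$$\mathrm{KL}(\mu\|\tau_{ij}\mu)\le J(P_i,P_j),\qquad \mathrm{TV}(\mu,\tau_{ij}\mu)\le 3\,\mathrm{TV}(P_i,P_j).$$

Thus the constraints cost nothing in relative entropy. If any number of disjoint pairs are exchanged together, the relative entropy is at most $5/2$ times the benchmark (Theorem 3.1).

**Utility.** Linear and ratio utilities depend only on the marginals, so they are unchanged. We also remove the assumption of [BLNSU20] that cohort members are not substitutes. For monotone submodular utilities, the worst-case price of swap fairness is exactly a factor $1-1/e$ (Corollary 3.1 and Theorem 5.1).

**Composition.** Swap distances add along a pipeline. For example, $T$ successive rounds of the optimal rules of [BLNSU20], suitably rounded, lose a factor of at most $4T$ in fairness (Theorem 4.1).

**Limits.** The relative entropy bound cannot be improved. M-convexity cannot be dropped, since under any other size constraint some plan cannot be rounded at all (Theorem 5.1). We leave two questions open. The best total variation constant for $m\ge3$ lies between $2$ and $3$. Also, we do not bound the cost of a stage that recomputes a plan for three or more cohorts from the identities of earlier winners.

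### 1.1 Techniques

We draw random weights $c_{ix}$ for candidate–cohort pairs and return a feasible assignment of maximum weight. The weights have a log-concave density, chosen so that a candidate's outcome has the planned distribution *even after conditioning on everyone else's weights*.

We can therefore study a pair $i,j$ with all other weights fixed. The remaining candidates and the constraints then enter only through $w(a,b)$, the best value achievable when the pair takes cohorts $a$ and $b$. M-convexity makes $w$ satisfy the four-point condition of tree metrics.

Integrating along this tree gives an exact formula for the pair's joint distribution. It is the independent distribution times a sum with one term for each cut of the tree. The correction from each cut can only decrease the relative entropy, which gives the sharp bound.

### 1.2 Related Work

**Fairness in Pipelines.** The closest work is [DIJ20]. The idea of comparing cohorts that differ by one exchange comes from there, as do robust mechanisms for a single cohort. Our concern is robustness together with arbitrary prescribed marginals and many cohorts. A statistical counterpart of swap fairness is local exchangeability [CSYJB19].

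**Rounding.** Birkhoff–von Neumann decompositions and their extensions implement fractional assignments [BCKM13] and fair rankings [SJ18], but they control only marginals. Comparisons with independent sampling for submodular functions are known for other schemes [CVZ10, QS22]. Lemma 3.5 uses the negative-regression argument of [QS22].

Maximizing random weights is known as perturb-and-MAP [PY11]. Our density is a softened integral form of Wachspress coordinates [War96]. It is closely related to Sampford's design [Sam67] and to the arborescence lottery for matchings of [NPS21]. The tree geometry behind Lemma 3.3 is due to Buneman [Bun74] and Dress [Dre84].

**Stability.** Recent work on single cohorts studies how selection probabilities respond to scores [GFS26] and how the selected set responds to probabilities [AHM26]. We know of no published swap bound for many cohorts with exact marginals and constants independent of $n$ and $m$.

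## 2 Preliminaries

### 2.1 Models

An *assignment* is a vector $\sigma\in[m]^n$, with $n,m\ge2$. Its cohorts are $S_x(\sigma)=\{i:\sigma_i=x\}$, and $N(\sigma)$ is their vector of sizes. We also view $\sigma$ as a $0/1$ matrix.

A *size constraint* is a nonempty set $\mathcal B\subseteq\mathbb Z_{\ge0}^m$ of vectors with sum $n$. An assignment is *feasible* if $N(\sigma)\in\mathcal B$.

**Definition 2.1 (M-Convexity).** A function $g:\mathbb Z^m\to\mathbb R\cup\{-\infty\}$ is *M-concave* if the following holds. Whenever $g(\alpha),g(\beta)$ are finite and $\alpha_x>\beta_x$, there is $y$ with $\alpha_y<\beta_y$ and

$$g(\alpha)+g(\beta)\le g(\alpha-e_x+e_y)+g(\beta+e_x-e_y).$$

A set is *M-convex* if the function equal to $0$ on it and $-\infty$ elsewhere is M-concave.

A single vector of sizes is M-convex. So is any nonempty size constraint given by upper and lower quotas on a laminar family of sets of cohorts.

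**Definition 2.2 (Plan).** A *plan* is a row-stochastic $n\times m$ matrix $P$ whose vector of column sums lies in $\operatorname{conv}\mathcal B$. It is *fair* for a pseudometric $\mathcal D$ if $\mathrm{TV}(P_i,P_j)\le\mathcal D(i,j)$ for all $i,j$. A lottery *implements* $P$ if it is supported on feasible assignments and $\Pr[\sigma_i=x]=P_{ix}$ for all $i,x$.

**Definition 2.3 (Swap Fairness).** Let $\tau_{ij}$ exchange coordinates $i$ and $j$. A lottery $\mu$ is *$K$-swap-fair* if $\mathrm{TV}(\mu,\tau_{ij}\mu)\le K\,\mathcal D(i,j)$ for all $i,j$.

Suppose a later rule rewards candidate $i$ with probability $\varphi_i(\sigma)$. It *treats $i,j$ symmetrically* if $\varphi_j(\tau_{ij}\sigma)=\varphi_i(\sigma)$ for all $\sigma$. It may depend arbitrarily on the other candidates.

**Lemma 2.1.** *The maximum of $|\mathbb E_\mu\varphi_i-\mathbb E_\mu\varphi_j|$ over such rules is $\mathrm{TV}(\mu,\tau_{ij}\mu)$.*

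*Proof.* We have $\mathbb E_\mu\varphi_j=\mathbb E_{\tau_{ij}\mu}\varphi_i$, and $\varphi_i$ can be any function into $[0,1]$. ∎

**Example 2.1.** Four candidates each have probability $1/2$ of filling one of two seats. The rounding of [BLNSU20] picks one of $\{1,2\}$ and, independently, one of $\{3,4\}$. Suppose $\mathcal D(2,3)=0$, and a hire is promoted unless they work alongside candidate 1. Then candidate 2 is promoted with probability $1/2$, and candidate 3 with probability $1/4$.

### 2.2 Tools

We use the following known results.

**Fact 1** [Edm70, Fuj05]. If $\mathcal B$ is M-convex, every plan is implemented by some lottery. Given the rank function of $\mathcal B$, a feasible assignment of maximum linear weight can be found in polynomial time. Both statements are instances of polymatroid intersection.

**Fact 2** [Mur03, Chapter 6]. The function equal to $-\|\alpha\|_1$ when $\sum_x\alpha_x=0$, and to $-\infty$ otherwise, is M-concave. If $g_1,g_2$ are M-concave, so is their convolution $\alpha\mapsto\sup_\beta\,[g_1(\beta)+g_2(\alpha-\beta)]$, provided it is never $+\infty$.

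**Fact 3** [Fuj05, Mur03]. A size constraint is M-convex if and only if it contains all integer points of its convex hull and every edge of that hull is parallel to some $e_x-e_y$.

**Fact 4** [LV06, with ellipsoidal preprocessing as in GLS88]. Let $V:\mathbb R^r\to\mathbb R$ be convex and $R$-Lipschitz, with $V(0)=0$ and $V(c)\ge\|c\|_2/R-R$. Given a value oracle, one can sample within total variation $\delta$ of the density proportional to $e^{-V}$ in time $\mathrm{poly}(r,\log(R/\delta))$.

**Fact 5** [CCPV07]. Let $f$ be nonnegative, monotone and submodular. If a random set $S'$ includes its elements independently with the same marginals as a random set $S$, then $\mathbb Ef(S')\ge(1-1/e)\,\mathbb Ef(S)$.

## 3 Swap-Fair Rounding

Fix an M-convex $\mathcal B$ and a plan $P$. For an integer vector $\alpha$ with sum $n$, put

$$\rho(\alpha)=\tfrac12\min_{\beta\in\mathcal B}\|\alpha-\beta\|_1 .$$

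We write $\rho(\sigma)=\rho(N(\sigma))$. This is the least number of candidates who must move to make $\sigma$ feasible.

> **Alg. 1: Swap-Fair Rounding**
>
> **Input:** plan $P$, constraint $\mathcal B$, accuracy $\delta\in(0,1)$
> **Output:** a feasible assignment
>
> 1. Set $\eta=\delta/(4n)$, $\Lambda=4nm/\delta$, and $\tilde P_{ix}=(1-\eta)P_{ix}+\eta/m$.
> 2. For $c\in\mathbb R^{n\times m}$, define $V(c)=\max_{\sigma\in[m]^n}\big[\langle c,\sigma\rangle-\Lambda\rho(\sigma)\big]-\langle c,\tilde P\rangle$.
> 3. Sample $c$, with last column zero, within total variation $\delta/2$ of the density proportional to $e^{-V(c)}$.
> 4. Return a feasible assignment maximizing $\langle c,\sigma\rangle$.

**Theorem 3.1.** *Let $\mathcal B$ be M-convex. Every plan $P$ is implemented by a lottery $\mu$ with all of the following properties.*

1. *For all $i,j$, $\ \mathrm{KL}(\mu\|\tau_{ij}\mu)\le J(P_i,P_j)$.*
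2. *For all $i,j$, $\ \mathrm{TV}(\mu,\tau_{ij}\mu)\le3\,\mathrm{TV}(P_i,P_j)$. When $m=2$, the factor is $1$.*
3. *If $\tau$ exchanges disjoint pairs $(i_1,j_1),\dots,(i_r,j_r)$, then $\mathrm{KL}(\mu\|\tau\mu)\le\frac52\sum_tJ(P_{i_t},P_{j_t})$.*
4. *For every cohort $x$ and every submodular $f:2^{[n]}\to\mathbb R$, the value $\mathbb E_\mu f(S_x)$ is at least its value when the rows of $P$ are sampled independently.*

*For rational $P$ and given the rank function of $\mathcal B$, Algorithm 1 runs in time polynomial in the input size and $\log(1/\delta)$. Its output is always feasible. Its law is within total variation $\delta$ of a lottery on $[m]^n$ that has marginals $\tilde P$ and satisfies properties 1–4 for $\tilde P$.*

Adding a constant to a row of $c$ does not change $V$. We may therefore fix any one entry in each row to zero. Changing which entry is fixed is a unimodular change of variables. With the last column zero,

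$$V(c)\ge\sum_i\Big(\max_xc_{ix}-\langle c_i,\tilde P_i\rangle\Big)-n\Lambda\ \ge\ \frac\eta m\|c\|_\infty-n\Lambda, \tag{1}$$

so $e^{-V}$ is integrable.

Let $c$ have exactly this density. Let $\sigma$ be the maximizer in step 2, and let $\tilde\mu$ be its law. Ties have probability zero, here and when some coordinates of $\sigma$ are prescribed. Since $\Lambda$ is finite, $\tilde\mu$ has full support. We analyze $\tilde\mu$ and then let $\delta\to0$.

### 3.1 One Candidate

**Lemma 3.1.** *Conditioned on all rows of $c$ other than row $i$, the outcome $\sigma_i$ has distribution $\tilde P_i$. Moreover, $\Pr[\sigma\text{ is infeasible}]\le\delta/2$.*

*Proof.* Write $p=\tilde P_i$. With the other rows fixed, the maximum in step 2 is $\max_x(c_{ix}+t_x)$ for some constants $t_x$. The vector $y=c_i+t$ has density proportional to $\exp(\langle p,y\rangle-\max_xy_x)$. Fixing $y_a=0$, the region where $\sigma_i=a$ has mass

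$$\prod_{x\ne a}\int_{-\infty}^0e^{p_xy_x}\,dy_x=\frac{p_a}{\prod_xp_x}.$$

This is proportional to $p_a$, which proves the first claim.

Almost everywhere, $\nabla V=\sigma-\tilde P$ and $V=\langle c,\nabla V\rangle-\Lambda\rho(\sigma)$. Integration by parts, justified by (1), gives $\mathbb E\langle c,\nabla V\rangle=n(m-1)$. Hence

$$\mathbb EV=n(m-1)-\Lambda\,\mathbb E\rho(\sigma).$$

By Fact 1, some feasible lottery has marginals $P$. Mix it with the uniform lottery, giving the latter weight $\eta$. The mixture has marginals $\tilde P$, and its mean value of $\rho$ is at most $n\eta$. The maximum in step 2 is at least the average under this mixture, so $V\ge-\Lambda n\eta$ everywhere. Therefore

$$\mathbb E\rho(\sigma)\le nm/\Lambda+n\eta=\delta/2.\qquad∎$$

### 3.2 Two Candidates

Fix $i\ne j$ and condition on all other rows of $c$. Define

$$w(a,b)=\max_{(\sigma_l)_{l\ne i,j}}\Big[\sum_{l\ne i,j}c_{l\sigma_l}-\Lambda\rho\Big(e_a+e_b+\sum_{l\ne i,j}e_{\sigma_l}\Big)\Big].$$

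This function is finite and symmetric.

**Lemma 3.2.** *For all $a,b,x,y\in[m]$, not necessarily distinct,*

$$w(a,b)+w(x,y)\le\max\{w(a,x)+w(b,y),\ w(a,y)+w(b,x)\}. \tag{2}$$

*Proof.* By Fact 2, $-\Lambda\rho$ is M-concave. For each $l$, so is the function that equals $c_{lx}$ at $-e_x$ for $x\in[m]$ and is $-\infty$ elsewhere. Convolving $-\Lambda\rho$ with these functions for $l\ne i,j$ gives an M-concave $g$ with $w(a,b)=g(e_a+e_b)$.

If $\{a,b\}$ and $\{x,y\}$ are disjoint, (2) is the exchange inequality for $g$. Otherwise, one of the two sums on the right equals the left side. ∎

Write $p=\tilde P_i$ and $q=\tilde P_j$, and let $\nu$ be the conditional law of $(\sigma_i,\sigma_j)$. By Lemma 3.1, its marginals are $p$ and $q$. For $L\subseteq[m]$, put $\Delta_L=p(L)-q(L)$.

**Lemma 3.3 (Cut Formula).** *There are a positive symmetric function $s$ and numbers $\gamma_L=\gamma_{[m]\setminus L}\ge0$, indexed by the nonempty proper subsets of $[m]$, such that*

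$$\nu(a,b)=p_aq_b\,A(a,b),\qquad A(a,b)=s(a,b)+\sum_{L:\ a\in L,\ b\notin L}\gamma_L(1-\Delta_L). \tag{3}$$

*Proof.* For $a=b$, equation (3) just defines $s(a,a)$. Fix $a\ne b$. In this proof, $c$ and $c'$ denote rows $i$ and $j$, normalized by $c_a=c'_b=0$. Up to a factor independent of $(a,b)$, the probability $\nu(a,b)$ is the integral of

$$\exp\big(\langle p,c\rangle+\langle q,c'\rangle-w(a,b)\big)$$

over the region

$$c_x+c'_y+w(x,y)\le w(a,b)\quad\text{for all }x,y. \tag{4}$$

**Step 1: A path.** Put $u_0=w(b,b)/2$ and $u_1=w(a,b)-w(a,a)/2$. By (2), $u_0\le u_1$. For $u\in[u_0,u_1]$, define $z(u)\in\mathbb R^m$ by

$$z_x(u)=\max\{\,w(x,b)-u,\ \ w(x,a)-w(a,b)+u\,\}.$$

Then $z_b(u)=u$ and $z_a(u)=w(a,b)-u$.

Let $L(u)$ be the set of $x$ for which the first term is strictly larger. For $u_0<u<u_1$, it contains $a$ and not $b$. Except at finitely many $u$, the derivative of $z_x$ is $-1$ for $x\in L(u)$ and $+1$ otherwise. Exchanging $a$ and $b$ gives the same path traversed backwards.

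**Step 2: Integrating row $i$.** Call $c'$ *admissible* if $c'_y+w(a,y)\le w(a,b)$ for all $y$. These are the constraints of (4) with $x=a$. For admissible $c'$, define $u=u(c')$ by

$$2u=\max_y\,[c'_y+w(b,y)].$$

Taking $y=b$ gives $u\ge u_0$. By (2), $w(b,y)-w(a,y)\le w(a,b)-w(a,a)$, which gives $u\le u_1$. We claim that, for every $x$,

$$\max_y\,[c'_y+w(x,y)]=\max\{w(x,b),\ w(x,a)-w(a,b)+2u\}=z_x(u)+u. \tag{5}$$

For the upper bound, (2) gives

$$w(x,y)\le\max\{w(x,b)+w(a,y),\ w(x,a)+w(b,y)\}-w(a,b).$$

Add $c'_y$, and use admissibility and the definition of $u$.

For the lower bound, $y=b$ attains $w(x,b)$. Suppose the other term in the middle of (5) is strictly larger, and let $y$ attain the maximum defining $u$. Then

$$c'_y+w(x,a)+w(b,y)=w(x,a)+2u>w(x,b)+w(a,b)\ge c'_y+w(x,b)+w(a,y).$$

So (2) forces $w(x,a)+w(b,y)\le w(x,y)+w(a,b)$. This $y$ attains the other term, and (5) follows.

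The remaining constraints of (4) now read $c_x\le w(a,b)-u-z_x(u)$. The right side is zero at $x=a$. Integrating over $c$ leaves

$$\frac{p_a}{\prod_xp_x}\,e^{-u-\langle p,z(u)\rangle}\,e^{\langle q,c'\rangle}.$$

**Step 3: Integrating row $j$.** For $u\in[u_0,u_1]$, the vector $c'$ is admissible with $u(c')\le u$ exactly when $c'_y\le u-z_y(u)$ for all $y$. The right side is zero at $y=b$. The integral of $e^{\langle q,c'\rangle}$ over this set is therefore

$$\frac{q_b}{\prod_yq_y}\,H(u),\qquad H(u)=e^{u-\langle q,z(u)\rangle}.$$

The measure $dH$ has an atom $H(u_0)$ at $u_0$ and density $2q(L(u))H(u)$ on $(u_0,u_1)$. Put $G(z)=e^{-\langle p+q,z\rangle}$. For a constant $C>0$ independent of $(a,b)$, we obtain

$$\frac{\nu(a,b)}{C\,p_aq_b}=G(z(u_0))+\int_{u_0}^{u_1}2q(L(u))\,G(z(u))\,du .$$

Since $\frac d{du}G(z(u))=2\big(p(L(u))+q(L(u))-1\big)G(z(u))$, this equals

$$\frac{G(z(u_0))+G(z(u_1))}2+\int_{u_0}^{u_1}\big(1-\Delta_{L(u)}\big)\,G(z(u))\,du. \tag{6}$$

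The first term is positive and symmetric in $a,b$. Multiplied by $C$, it defines $s(a,b)$.

**Step 4: The weight of a cut does not depend on $(a,b)$.** For a nonempty proper $L\subset[m]$, let

$$I_L=\{z\in\mathbb R^m:\ z_x+z_y\ge w(x,y)\text{ for all }x,y,\text{ with equality if }x\in L,\ y\notin L\}.$$

The equalities confine $I_L$ to a line with direction $\mathbf 1_{[m]\setminus L}-\mathbf 1_L$. The inequalities with $x=y$ make it bounded. So $I_L=I_{[m]\setminus L}$ is a segment, a point, or empty. Define $\gamma_L=C\int_{I_L}G$, with length measured along any one coordinate.

Fix $L$ with $a\in L$ and $b\notin L$. It remains to show that the part of the path where $L(u)=L$ equals $I_L$, up to endpoints.

First suppose $L(u)=L$. For all $x,y$, the definition of $z$ and (2) give

$$z_x(u)+z_y(u)\ge\max\{w(x,b)+w(y,a),\ w(x,a)+w(y,b)\}-w(a,b)\ge w(x,y).$$

If $x\in L$ and $y\notin L$, the left side equals $w(x,b)+w(y,a)-w(a,b)$, and the first sum in the maximum is strictly larger than the second. By (2), the left side is then at most $w(x,y)$. Hence $z(u)\in I_L$.

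Conversely, let $z\in I_L$ be a point other than an endpoint, and put $u=z_b$. For $x\in L$ we have $z_x+z_b=w(x,b)$. We also have $z_x+z_a>w(x,a)$, because this sum varies along $I_L$. Likewise, for $y\notin L$ we have $z_y+z_a=w(y,a)$ and $z_y+z_b>w(y,b)$. Taking $x=a$ and $y=b$ shows that $u_0<u<u_1$. The relations then say that $z=z(u)$ and $L(u)=L$.

Splitting the integral in (6) according to $L(u)$ gives (3). ∎

Let $d=\mathrm{TV}(p,q)<1$, and let $R(\sigma)=\tilde\mu(\sigma)/\prod_l\tilde P_{l\sigma_l}$.

**Lemma 3.4.** *We have $\mathrm{KL}(\tilde\mu\|\tau_{ij}\tilde\mu)\le J(p,q)$ and $\mathrm{TV}(\tilde\mu,\tau_{ij}\tilde\mu)\le3d$. The latter bound improves to $d$ if $m=2$. For every $\sigma$,*

$$\Big|\log\frac{R(\sigma)}{R(\tau_{ij}\sigma)}\Big|\le\log\frac{1+d}{1-d}. \tag{7}$$

*Proof.* Given the other rows of $c$, the other candidates' outcomes are determined by the unordered pair $\{\sigma_i,\sigma_j\}$. By joint convexity, it suffices to prove the divergence bounds for $\nu$ and its transpose $\nu^\top$. Replacing each set in (3) by its complement gives

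$$A(b,a)=s(a,b)+\sum_{L:\ a\in L,\ b\notin L}\gamma_L(1+\Delta_L). \tag{8}$$

*Relative entropy.* Because $\nu$ has marginals $p$ and $q$,

$$\mathrm{KL}(\nu\|\nu^\top)=J(p,q)+\sum_{a,b}p_aq_b\,A(a,b)\log\frac{A(a,b)}{A(b,a)}.$$

Apply the log-sum inequality to (3) and (8). The last sum is at most

$$\sum_L\gamma_L\,p(L)\big(1-q(L)\big)(1-\Delta_L)\log\frac{1-\Delta_L}{1+\Delta_L}.$$

Pair $L$ with its complement, and write $\alpha=p(L)$, $\beta=q(L)$ and $\Delta=\alpha-\beta$. The pair contributes $\gamma_L\log\frac{1-\Delta}{1+\Delta}$ times

$$\alpha(1-\beta)(1-\Delta)-(1-\alpha)\beta(1+\Delta)=\Delta\,\big[\alpha\beta+(1-\alpha)(1-\beta)\big].$$

This expression has the sign of $\Delta$, and the logarithm has the opposite sign. So every pair contributes at most zero.

*Total variation.* Let $r_x=\min(p_x,q_x)$. Since $|\Delta_L|\le d$, equations (3) and (8) give

$$\min\{A(a,b),A(b,a)\}\ge(1-d)\,\frac{A(a,b)+A(b,a)}2 .$$

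Therefore

$$1-\mathrm{TV}(\nu,\nu^\top)\ge(1-d)\sum_{a,b}r_ar_bA(a,b)=(1-d)\,\mathbb E_\nu\Big[\frac{r_a}{p_a}\cdot\frac{r_b}{q_b}\Big].$$

Both factors in the expectation lie in $[0,1]$ and have mean $1-d$, so the expectation is at least $1-2d$. Hence $\mathrm{TV}(\nu,\nu^\top)\le3d$. If $m=2$, then $\mathrm{TV}(\nu,\nu^\top)=|\nu(1,2)-\nu(2,1)|=|p_1-q_1|=d$.

*The ratio.* Fix an assignment $\sigma$ with $(\sigma_i,\sigma_j)=(a,b)$. Let $E$ be the event that the maximizer defining $w(a,b)$ agrees with $\sigma$. Then

$$\tilde\mu(\sigma)=p_aq_b\,\mathbb E[\mathbf 1_EA(a,b)],\qquad\tilde\mu(\tau_{ij}\sigma)=p_bq_a\,\mathbb E[\mathbf 1_EA(b,a)].$$

Comparing (3) and (8) term by term gives (7). ∎

### 3.3 Utility

**Lemma 3.5.** *The lottery $\tilde\mu$ satisfies property 4 of Theorem 3.1 for $\tilde P$.*

*Proof.* Fix a cohort $x$, a candidate $i$, and all rows of $c$ except row $i$. The other outcomes are then a function of $\sigma_i$. We claim that every $j\ne i$ who is in cohort $x$ when $\sigma_i=x$ is also in it when $\sigma_i=y$, for any $y$.

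Suppose instead that $j$ moves to some $a\ne x$. With $w$ defined for the pair $i,j$, this means

$$c_{jx}+w(x,x)>c_{ja}+w(x,a),\qquad c_{ja}+w(y,a)>c_{jx}+w(y,x).$$

Adding these gives $w(x,x)+w(y,a)>w(x,a)+w(x,y)$, contrary to (2).

Let $X_l=\mathbf 1[\sigma_l=x]$. By Lemma 3.1, $\sigma_i$ is independent of the rows we fixed. So $(X_l)_{l\ne i}$ given $X_i=1$ is stochastically dominated by $(X_l)_{l\ne i}$ given $X_i=0$.

Take fresh independent indicators $X'_l$ with the same means, and replace $X_l$ by $X'_l$ one coordinate at a time. The $i$th replacement lowers the expectation of $f$ by

$$\operatorname{Cov}\Big(X_i,\ f(X'_{<i},1,X_{>i})-f(X'_{<i},0,X_{>i})\Big).$$

By submodularity, the second argument is nonincreasing in $X_{>i}$. The domination above makes this covariance nonnegative. ∎

### 3.4 Proof of Theorem 3.1

Lemmas 3.4 and 3.5 give properties 1, 2 and 4 for $\tilde\mu$.

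For property 3, let $\tau_t$ exchange the $t$th pair. Let $d_t$ and $J_t$ be the values of $\mathrm{TV}$ and $J$ for its two rows of $\tilde P$, and put $\ell_t=\log\frac{1+d_t}{1-d_t}$. Since $\tilde\mu$ has marginals $\tilde P$,

$$\mathrm{KL}(\tilde\mu\|\tau\tilde\mu)=\sum_tJ_t+\sum_t\mathbb E_{\tilde\mu}F_t,\qquad F_t(\sigma)=\log\frac{R(\tau_1\cdots\tau_{t-1}\sigma)}{R(\tau_1\cdots\tau_t\sigma)}.$$

The exchanges commute, so $F_t(\tau_t\sigma)=-F_t(\sigma)$, and $|F_t|\le\ell_t$ by (7). Thus

$$\mathbb E_{\tilde\mu}F_t=\tfrac12\sum_\sigma\big(\tilde\mu(\sigma)-\tilde\mu(\tau_t\sigma)\big)F_t(\sigma)\le3d_t\ell_t .$$

Apply data processing to a set on which the two rows have masses $\beta+d_t$ and $\beta$. This gives

$$J_t\ge d_t\int_\beta^{\beta+d_t}\frac{dy}{y(1-y)}\ge2d_t\ell_t,$$

because the integral is smallest when the interval is centered at $1/2$. So $\mathbb E_{\tilde\mu}F_t\le\frac32J_t$, which proves property 3.

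Now let $\delta\to0$ along a sequence on which $\tilde\mu$ converges, and call the limit $\mu$. By Lemma 3.1, $\mu$ implements $P$. Properties 2 and 4 pass to the limit by continuity. Properties 1 and 3 do so because relative entropy is lower semicontinuous and, by convexity, $J(\tilde P_i,\tilde P_j)\le J(P_i,P_j)$.

Finally, consider the algorithm. Since $\rho$ counts moves, the maximum in step 2 equals

$$\max_{\sigma\text{ feasible}}\ \sum_i\max\Big\{c_{i\sigma_i},\ \max_xc_{ix}-\Lambda\Big\}.$$

By Fact 1, $V$ can be evaluated in polynomial time. It is convex and $\sqrt{2n}$-Lipschitz, with $V(0)=0$. By (1), Fact 4 applies with radius parameter $\mathrm{poly}(n,m,1/\delta)$. Whenever the maximizer in step 2 is feasible, step 4 returns it. So the output is within total variation $\delta/2+\delta/2$ of $\tilde\mu$. ∎

**Corollary 3.1.** *Let $\mathcal B$ be M-convex, and let $\mu_0$ be any feasible lottery with fair marginals. There is a feasible $3$-swap-fair lottery $\mu$ with the same marginals, and it is $1$-swap-fair if $m=2$. In particular, it has the same linear and ratio utilities. For all nonnegative monotone submodular $f_1,\dots,f_m$,*

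$$\mathbb E_\mu\sum_xf_x(S_x)\ge(1-1/e)\ \mathbb E_{\mu_0}\sum_xf_x(S_x).$$

*Proof.* Apply Theorem 3.1 to the marginals of $\mu_0$, and combine property 4 with Fact 5. ∎

## 4 Composition

A *pipeline* consists of stages $M_1,\dots,M_T$. Stage $t$ maps the history $h=(\sigma^1,\dots,\sigma^{t-1})$ to a lottery for the next assignment. Fix a pair $i,j$, and let $\tau=\tau_{ij}$ act on every entry of a history.

**Definition 4.1 (Cost of a Stage).** The *TV cost* of $M$ is $\max_h\mathrm{TV}\big(M(h),\tau M(\tau h)\big)$. The *KL cost* is defined in the same way.

We consider three types of stage.

- An *anonymous* stage satisfies $M(\tau h)=\tau M(h)$.
- An *assignment* stage rounds a fixed fair plan, under an M-convex constraint, by Theorem 3.1.
- An *elimination* stage selects $k$ members of a cohort $S$ formed earlier, where $|S|\ge k$. It has its own scores $s_l\in[0,1]$ with $|s_l-s_{l'}|\le\mathcal D(l,l')$. It applies one of the two optimal rules of [BLNSU20] to the scores in $S$, and rounds by Sampford's design (Appendix A).

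The rule for linear utility sets $p_l$ to $s_l+b$ clipped to $[0,1]$, with $b$ chosen so that the sum is $k$. The rule for ratio utility does the same if $\sum_{l\in S}s_l\le k$, and otherwise scales the scores to have sum $k$. Both satisfy $|p_l-p_{l'}|\le|s_l-s_{l'}|$.

**Theorem 4.1.** *Let $\lambda$ be the law of the full history of a pipeline. Then $\mathrm{TV}(\lambda,\tau\lambda)$ and $\mathrm{KL}(\lambda\|\tau\lambda)$ are at most the sums of the respective stage costs. Moreover:*

1. *An anonymous stage has both costs zero.*
2. *An assignment stage has TV cost at most $3\mathcal D(i,j)$ and KL cost at most $J(P_i,P_j)$.*
3. *An elimination stage has TV cost at most $4\mathcal D(i,j)$.*

*Proof.* The law $\tau\lambda$ is generated by the stages $h\mapsto\tau M_t(\tau h)$. Coupling the two processes stage by stage gives the first bound, and the chain rule gives the second. Item 1 is immediate, and item 2 follows from Theorem 3.1.

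For item 3, the lottery $\tau M(\tau h)$ is obtained by running the same stage on the same set $S$, with $s_i$ and $s_j$ exchanged. Let $p,p'$ be the two probability vectors. If $S$ contains neither candidate, then $p=p'$. If it contains both, then $\|p-p'\|_1=2|p_i-p_j|\le2\mathcal D(i,j)$.

If $S$ contains exactly one of them, a single score changes by some $\varepsilon\le\mathcal D(i,j)$. By symmetry, suppose it increases. The shift $b$, or the scale factor, can then only decrease, and the scale factor is at most $1$. So no other probability increases, and this candidate's probability increases by at most $\varepsilon$. If the score total crosses $k$, apply this argument to each part of the increase. Both vectors sum to $k$, so $\|p-p'\|_1\le2\varepsilon$.

In every case, Lemma A.1 bounds the cost by $4\mathcal D(i,j)$. ∎

**Corollary 4.1.** *Suppose $T$ stages of these types are followed by a reward rule with values in $[0,1]$ that satisfies $|\varphi_i(h)-\varphi_j(\tau h)|\le\mathcal D(i,j)$ for all $h$. Then*

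$$|\mathbb E\varphi_i-\mathbb E\varphi_j|\le(4T+1)\,\mathcal D(i,j).$$

*If there are no elimination stages, and every plan satisfies $e^{-\mathcal D(i,j)}P_{jx}\le P_{ix}\le e^{\mathcal D(i,j)}P_{jx}$ for all $x$, the factor improves to $\sqrt{T/2}+1$.*

*Proof.* As in Lemma 2.1, the gap is at most $\mathrm{TV}(\lambda,\tau\lambda)+\mathcal D(i,j)$. This gives the first claim. For the second, the inequality $|a-b|\le\frac{a+b}2|\log(a/b)|$ gives $J(P_i,P_j)\le\mathcal D(i,j)^2$. Add the KL costs and apply Pinsker's inequality. ∎

## 5 Lower Bounds

**Theorem 5.1.**

1. *There are plans with three candidates, three cohorts of size one, and arbitrarily small $J(P_1,P_2)>0$, for which every implementing lottery has $\mathrm{KL}(\mu\|\tau_{12}\mu)=J(P_1,P_2)$ and $\mathrm{TV}(\mu,\tau_{12}\mu)=2\,\mathrm{TV}(P_1,P_2)$.*
2. *The factor $1-1/e$ in Corollary 3.1 cannot be improved, even if $K$-swap-fairness is allowed for arbitrarily large $K$.*
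3. *If $\mathcal B$ is not M-convex, some plan has no implementing lottery.*
4. *For every $m$, there are a size constraint and an implementable plan with $P_1\ne P_2$ for which every implementing lottery has $\mathrm{TV}(\mu,\tau_{12}\mu)=(m-1)\,\mathrm{TV}(P_1,P_2)$.*

Item 3 follows easily from Fact 3 and may be folklore.

*Proof.* **Item 1.** For distinct $x,y\in(0,1)$, take

$$P_1=\Big(\tfrac x2,\tfrac{1-x}2,\tfrac12\Big),\qquad P_2=\Big(\tfrac y2,\tfrac{1-y}2,\tfrac12\Big),\qquad P_3=\Big(1-\tfrac{x+y}2,\tfrac{x+y}2,0\Big).$$

Exactly one of candidates 1 and 2 takes cohort 3. So $(\sigma_1,\sigma_2)$ must equal $(1,3),(2,3),(3,1),(3,2)$ with probabilities $\frac x2,\frac{1-x}2,\frac y2,\frac{1-y}2$. Both equalities follow by substitution, and $J(P_1,P_2)\to0$ as $y\to x$.

**Item 2.** Select $k$ of $k^2$ candidates, with $\mathcal D\equiv0$. Split the candidates into $k$ equal groups, and let $f$ count the groups represented in the cohort. Choosing one uniform member of each group is fair and has utility $k$. A swap-fair lottery is invariant under all transpositions, so it is uniform on $k$-subsets. Its utility is $(1-1/e+o(1))k$.

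**Item 3.** If some integer point of $\operatorname{conv}\mathcal B$ is missing from $\mathcal B$, take a deterministic plan with those sizes.

Otherwise, by Fact 3, some edge of the hull contains consecutive integer points $\alpha,\beta$ with $r=\|(\alpha-\beta)_+\|_1\ge2$. Assign $n-r$ candidates deterministically, with sizes $\min(\alpha,\beta)$. Give one more candidate the row $(\alpha-\beta)_+/r$, give another the row $(\beta-\alpha)_+/r$, and give the last $r-2$ the average of these two rows. The column sums are $(\alpha+\beta)/2$.

Every outcome of an implementing lottery would have sizes on this edge and at least $\min(\alpha,\beta)$, hence equal to $\alpha$ or $\beta$. The first special candidate rules out $\beta$, and the second rules out $\alpha$.

**Item 4.** Take $n=2$ and $\mathcal B=\{e_x+e_{x+1}:1\le x<m\}$. Let $P_1$ be uniform on $\{1,\dots,m-1\}$ and $P_2$ uniform on $\{2,\dots,m\}$, so $\mathrm{TV}(P_1,P_2)=1/(m-1)$. Feasibility gives $|\sigma_2-\sigma_1|=1$, and the marginals give $\mathbb E[\sigma_2-\sigma_1]=1$. So the only implementing lottery has $\sigma_2=\sigma_1+1$ always, and its swap distance is $1$. ∎

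## A Stability of Sampford's Design

Let $p\in[0,1]^n$ have integer sum $k$. If $p$ is not integral, Sampford's design chooses a $k$-set $S$ with probability

$$\pi_p(S)\ \propto\ \kappa(S)\prod_{l\in S}p_l\prod_{l\notin S}(1-p_l),\qquad\kappa(S)=\sum_{l\in S}(1-p_l)=\sum_{l\notin S}p_l .$$

If $p$ is integral, it returns the support of $p$. Its marginals are exactly $p$ [Sam67]. The map $p\mapsto\pi_p$ is continuous: at nonintegral points by the formula, and at integral points because the marginals are exact.

**Lemma A.1.** *If $p,p'\in[0,1]^n$ both have integer sum $k$, then $\mathrm{TV}(\pi_p,\pi_{p'})\le2\|p-p'\|_1$.*

*Proof.* Let $v=p'-p\ne0$, and discard the coordinates that are constantly $0$ or constantly $1$ on the segment from $p$ to $p'$. Consider an interior point of the segment, which we again call $p$. The derivative of $\log\pi_p(S)$ in direction $v$ is

$$\sum_lv_l\,\frac{\mathbf 1[l\in S]-p_l}{p_l(1-p_l)}-\big(Y(S)-\mathbb EY\big),\qquad Y(S)=\frac{\sum_{l\in S}v_l}{\kappa(S)}.$$

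Since the marginals are exact, the first term has mean absolute value at most $2\|v\|_1$.

Let $S_0$ minimize $\kappa$, and put $\kappa_0=\kappa(S_0)>0$. The entries of $v$ sum to zero, so $|Y|\le\|v\|_1/(2\kappa_0)$. Also $\Pr[S\ne S_0]\le\sum_{l\notin S_0}p_l=\kappa_0$. Hence

$$\mathbb E|Y-\mathbb EY|\le2\,\mathbb E|Y-Y(S_0)|\le2\|v\|_1 .$$

So the derivative of $\pi_p$ has $\ell_1$ norm at most $4\|v\|_1$. Integrating along the segment proves the lemma. ∎
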